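\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Result}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fX}{\mathfrak X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\pin}{\pi_{\rm in}}
\newcommand{\pout}{\pi_{\rm out}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dv}{div}

\title[Prescribing resonances by local drift perturbations]{Prescribing the leading resonances of multidimensional dissipative SDEs by local drift perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let a stochastic differential equation on $\bR^d$, $d\ge2$, have additive Brownian noise and a locally Lipschitz dissipative drift that is smooth on a ball $D$. The ball may be arbitrarily small and may lie anywhere. We prove that a smooth, time-independent change of the drift inside $D$ can replace the nonzero Ruelle--Pollicott resonances in any half-plane $\Re s\ge-\Lambda$ by any finite, conjugation-invariant subset of the strip $-\Lambda<\Re s<0$, while the stationary density outside $D$ stays exactly the same. In particular, the spectral gap can be made arbitrarily large. The size of the perturbation is not restricted. The statement fails in dimension one, for gradient perturbations of gradient systems, and for small balls if the density must also be preserved inside $D$.
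\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The long-term statistics of a random dynamical system are described by its stationary measure and by its Ruelle--Pollicott resonances. The former gives the averages of observables. The latter give the decay rates and frequencies of correlations, and are used to analyse climate models \cite{CTDN}; see also \cite{JP}. Optimal response theory asks how to steer these objects by perturbing the dynamics. For infinitesimal perturbations, both questions were treated for Markov chains in \cite{ADF} and for kernel operators in \cite{AFG}. Recent computational work is in \cite{FGP}.

Del Sarto, Galatolo and Jain \cite{DGJ} studied dissipative stochastic differential equations (SDEs) on $\bR^d$ under a natural constraint: the system may be altered only in a compact region. They optimise the expectation of an observable over infinitesimal changes of the time-one kernel, and point out that the new kernel need not come from an SDE. Drift perturbations were later treated on the torus, again to first order \cite{DFGJN}. This leaves open how much of the statistics can be controlled by an actual change of the drift in a small region.

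For the stationary density there is an evident limit, since outside the region it must solve the old Fokker--Planck equation. One might expect a stricter limit for the resonances. A trajectory rarely visits a small ball, so a force acting there seems unable to remove a slow mode caused by a distant potential barrier.

We show that this expectation is wrong when $d\ge2$. If a dissipative drift is smooth on a ball, then changing it in that ball can remove all nonzero resonances in a given right half-plane and create finitely many prescribed ones. The stationary density outside the ball need not change at all. Thus optimising an expectation and choosing the leading resonances are independent problems. We obtain no bound on the size of the perturbation, or on the constant in front of the resulting exponential decay. The result concerns asymptotic rates and does not assert a shorter mixing time.

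The closest earlier work is on acceleration by non-reversible drifts that preserve the stationary measure \cite{HHS,LNP,CKRZ,FHPS,CFIN}. There, unlimited acceleration comes from flows acting on the whole space. On a compact manifold, the gap stays bounded as the amplitude of an incompressible flow grows exactly when the flow has a nonconstant $H^1$ eigenfunction \cite{FHPS}, and a localised flow always has one. Bony and Michel \cite{BM} constructed metastable diffusions with non-real leading eigenvalues. Colin de Verdi\`ere \cite{CdV} prescribed finitely many Laplace eigenvalues, and Boyle and Handelman \cite{BH} characterised the nonzero spectra of nonnegative matrices. In those two problems the whole operator may be chosen. Here it is given outside a small ball.

Several ideas in the proof are borrowed. Our intermediate model is a diffusion with jumps from the boundary, as in \cite{BP}, with a holding time of phase type \cite{Cox}. Moving eigenvalues by delayed feedback and solving a B\'ezout equation by interpolation come from control theory \cite{MO,YBL}. The argument for generic simplicity is in the spirit of \cite{U}, and the passage to the limit uses adjoint test functions as in \cite{T}. Collapsing an operator onto a graph and correcting the eigenvalues by a topological argument follows \cite{CdV}. The new difficulty is that the feedback must consist of the diffusing mass itself. It has to be nonnegative, and it has to cancel its own slow modes as well as those of the system.

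\section{Settings and Results}

Let $D\subset\bR^d$ be an open ball and $W$ a standard Brownian motion. We study
\begin{equation}\label{sde}
dX_t=(b+u)(X_t)\,dt+dW_t,\qquad u\in C_c^\infty(D;\bR^d),
\end{equation}
and call $u$ a \emph{local perturbation}. The following assumptions hold throughout.
\begin{description}
\item[A] (Regularity) $b$ is locally Lipschitz on $\bR^d$ and $C^\infty$ on $D$.
\item[B] (Dissipativity) $\langle b(x),x\rangle\le c_1-c_2|x|^2$ for some $c_1\in\bR$ and $c_2>0$.
\end{description}
Apart from smoothness on $D$, these are the assumptions of \cite{DGJ}. Equation \eqref{sde} has a transition density $\kappa^u_t(x,y)$ and a unique stationary density $f_u$.

Fix a smooth weight $w\ge1$ that equals $1$ near $\overline D$ and $e^{c_2|x|^2/2}$ for large $|x|$. Put
\[
\fB=\{g\in C(\bR^d;\bC): g/w\to0\text{ at infinity}\},\qquad \|g\|=\sup|g|/w .
\]
The Kolmogorov operators $\cP^u_tg(x)=\int\kappa_t^u(x,y)g(y)\,dy$, $t>0$, are compact on $\fB$ (Lemma \ref{lem:basic}). The \emph{resonances} are the eigenvalues $s$ of their generator
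\[
L_u=\tfrac12\Delta+(b+u)\cdot\nabla .
\]
By duality, the numbers $e^s$ are the nonzero eigenvalues of the time-one transfer operator on $L^1(w\,dx)$. The \emph{spectral gap} $\gamma(u)$ is the infimum of $-\Re s$ over the nonzero resonances. ``Simple'' always means algebraically simple.

\begin{maintheorem}\label{R1}
Let $d\ge2$ and $\Lambda>0$. Let $Z\subset\{-\Lambda<\Re s<0\}$ be a finite, possibly empty, set invariant under complex conjugation. There is a local perturbation $u$ such that:
\begin{enumerate}
\item $f_u=f_0$ on $\bR^d\setminus D$;
\item the resonances with $\Re s\ge-\Lambda$ are exactly the points of $Z\cup\{0\}$, and they are simple.
\end{enumerate}
\end{maintheorem}

This has the following consequences for optimal response.

\begin{maintheorem}\label{R2}
Let $d\ge2$, and let $\Lambda$ and $Z$ be as above.
\begin{enumerate}
\item There are a local perturbation $u$, with $f_u=f_0$ outside $D$, and a constant $C$ such that
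\[
\|\kappa^u_t(x,\cdot)-f_u\|_{L^1}\le Cw(x)e^{-\Lambda t}\qquad(x\in\bR^d,\ t>0).
\]
\item For real $\phi\in L^\infty$, the supremum of $\int\phi f_u$ over local perturbations does not change if one requires conclusion (2) of Result \ref{R1}.
\item Given $T,\eps>0$, the perturbation in Result \ref{R1} can be chosen so that the laws on $[0,T]$ of the perturbed and unperturbed stationary processes are within $\eps$ in total variation.
\end{enumerate}
\end{maintheorem}

For example, take the planar version of the double well in \cite{DGJ}, with potential $x_1^4/4-x_1^2/2+x_2^2/2$. Any positive noise intensity reduces to \eqref{sde} by rescaling time. The metastable resonance can then be removed by a drift supported in a tiny ball far from both wells and from the saddle.

The next result gives three situations in which this freedom is lost.

\begin{maintheorem}\label{R3}
\begin{enumerate}
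\item If $b$ is a gradient, then $\gamma(u)$ is bounded over all local perturbations that are gradients. If $d=1$, it is bounded over all local perturbations.
\item Let $d\ge2$. Suppose that the supports of the local perturbations $u_n$ shrink to a point and that $f_{u_n}=f_0$ on all of $\bR^d$. Then every resonance of $L_0$ is a limit of resonances of $L_{u_n}$. Any sequence of resonances $s_n$ of $L_{u_n}$ with $\Re s_n$ bounded below is bounded and accumulates only at resonances of $L_0$. In particular $\gamma(u_n)\to\gamma(0)$.
\end{enumerate}
\end{maintheorem}

\subsection*{Overview of the paper}
Section \ref{sec:spaces} contains estimates that are uniform in the perturbation. In Section \ref{sec:ext} we remove a small ball from $D$ and study a diffusion that is reflected, and occasionally captured, on its boundary. In Section \ref{sec:chain} the captured mass is held in a finite Markov chain, designed so that the combined process has the required resonances. Section \ref{sec:drift} replaces the chain by a smooth drift and proves Result \ref{R1}. Results \ref{R2} and \ref{R3} are proved in Section \ref{sec:opt}. The appendix lists the standard facts that we use.

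\section{Transfer operator and Banach spaces}\label{sec:spaces}

\subsection{The Kolmogorov operator}
Assumption B gives $L_0w/w\le C-c_2^2|x|^2/2$ for large $|x|$. Since $w=1$ near $\overline D$, for each $K>0$ there is $C_K$ such that
\begin{equation}\label{lyap}
Lw\le-Kw+C_K
\end{equation}
for every $L=\frac12\Delta+\beta\cdot\nabla$ with $\beta=b$ outside $D$. We use B only through \eqref{lyap}, so we may translate the centre of $D$ to the origin.

Write $B_R=\{|x|<R\}$. For a ball $B=B_r$ with $\overline B\subset D$, let $\Omega=\bR^d\setminus\overline B$ and $\Sigma=\partial B$, and let $\nu=-x/r$ be the outer normal of $\Omega$. The space $\fB(\overline\Omega)$ is defined like $\fB$. The domain of a differential operator consists of those $g$ in the space that lie in $W^{2,p}_{\rm loc}$ for all $p<\infty$, satisfy the boundary condition if there is one, and have $Lg$ in the space. All drifts are locally Lipschitz up to the boundary.

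\begin{lemma}\label{lem:basic}
The semigroup $\cP^u_t$ is strongly continuous on $\fB$, compact for $t>0$, and generated by $L_u$. On $\fB(\overline\Omega)$, an operator $L$ as in \eqref{lyap} with boundary condition $\partial_\nu g+ag=0$, where $a\ge0$ is smooth, has compact resolvent. For $L_u$, and for the exterior operator with $a=0$ and $d\ge2$, the eigenvalue $0$ is simple and all others have negative real part.
\end{lemma}

\begin{proof}
For $s>0$, the function $w_K=w/K+C_K/(Ks)$ satisfies $(s-L)w_K\ge w$. Solving on bounded domains and using the maximum principle gives a solution of $(s-L)g=h$ with $|g|\le\|h\|w_K$ for every $K$. Comparison with small multiples of $w_1$ gives uniqueness. These bounds and local elliptic estimates show that the resolvent is compact.

It\^o's formula gives strong continuity on $C_c^\infty$, and $\cP_t^uw\le e^{-Kt}w+C_K/K$ for every $K$. Together with interior parabolic estimates, this proves strong continuity and compactness on $\fB$. The uniqueness above identifies the generator.

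Suppose that $Lg=sg$ with $\Re s\ge0$ and $g\neq0$. Then $|g|$ is a subsolution. Comparison with small multiples of $w$ outside a ball shows that $|g|$ attains its maximum. Since
\[
L|g|^2=2\Re s\,|g|^2+|\nabla g|^2,
\]
the strong maximum principle and Hopf's lemma show that $g$ is constant and $s=0$. The same principles exclude a real solution of $Lg=1$.
\end{proof}

\subsection{Estimates at infinity}
Fix $\Lambda$ and put $H=\{\Re s\ge-\Lambda\}$. Choose $R$ so that $D\subset B_{R-2}$ and $L_0w\le-(\Lambda+2)w$ for $|x|\ge R$. Fix a cut-off $\zeta\in C_c^\infty(B_{R+2};[0,1])$ equal to $1$ on $B_{R+1}$.

\begin{lemma}\label{lem:infty}
Let $\Re s\ge-\Lambda-1$, $g=o(w)$, and $(s-L_0)g=h$ for $|x|>R-1$. For each $\eps>0$ there is $C_\eps$, independent of $s,g,h$, such that for $|x|\ge R$
\[
|g|\le M(\eps w+C_\eps),\qquad M=\|g\|_{L^2(B_{R+1}\setminus B_{R-1})}+\sup_{|x|>R-1}|h|/w .
\]
\end{lemma}

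\begin{proof}
Kato's inequality gives $L_0|g|\ge-(\Lambda+1)|g|-|h|$. By local boundedness of subsolutions, $|g|\le CM$ on $\partial B_R$. Comparison with $w$ gives $|g|\le CMw$ outside $B_R$, and hence $L_0|g|\ge-C'Mw$ there. Outside a larger ball $L_0(\eps w)\le-C'w$, so a second comparison proves the claim.
\end{proof}

\begin{lemma}\label{lem:high}
Suppose that $|\beta|\le K$ on $D\cap\Omega$ and $0\le a\le K$. There are $s_0$ and $C$, uniform in such $\beta$ and $a$, with the following property. If $\Re s\ge-\Lambda-1$, $|s|\ge s_0$, and $g=o(w)$ solves
\[
Lg=sg\ \text{ in }\Omega,\qquad \partial_\nu g+ag=h\ \text{ on }\Sigma,
\]
then $\|g\|_{H^1(\Omega\cap B_{R+1})}\le C\|h\|_{L^2(\Sigma)}$. In particular, such an $s$ is not an eigenvalue.
\end{lemma}

\begin{proof}
Put $E=\int_\Omega\zeta^2|\nabla g|^2$ and $N=\int_{\Omega\cap B_{R+1}}|g|^2$. Test the equation with $\zeta^2\bar g$, and use the trace inequality and Lemma \ref{lem:infty}. The real part gives $E\le C(N+\|h\|^2)$. The modulus then gives $|s|N\le C(N+\|h\|^2)$.
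\end{proof}

\subsection{Densities and currents}
The stationary current $j_0=bf_0-\frac12\nabla f_0$ is divergence free. Both $f_0$ and $j_0$ are smooth on $D$. Write
\[
L[\rho,J]g=\frac1{2\rho}\dv(\rho\nabla g)+\frac J\rho\cdot\nabla g .
\]
Call $(\rho,J)$ \emph{admissible} if $\rho>0$, $\int\rho=1$, $\dv J=0$, and $\rho-f_0$ and $J-j_0$ are smooth with compact support in $D$. In that case
\[
u=\tfrac12\nabla\log\rho+J/\rho-b
\]
is a local perturbation, $L_u=L[\rho,J]$, and $f_u=\rho$. So every admissible pair satisfies conclusion (1) of Result \ref{R1}.

For an admissible pair put
\[
E(g)=\int_{B_{R+1}}\rho|\nabla g|^2,\qquad [h]=\Big(\int_{B_{R+1}}\rho|h|^2\Big)^{1/2}+\sup_{|x|>R-1}|h|/w .
\]
If $s\in H$ and $(s-L[\rho,J])g=h$, then
\begin{equation}\label{energy}
E(g)\le(2\Lambda+1)\int_{B_{R+1}}\rho|g|^2+C\big(\|g\|^2_{L^2(B_{R+1}\setminus B_{R-1})}+[h]^2\big),
\end{equation}
with $C$ independent of the pair. To see this, test with $\rho\zeta^2\bar g$ and take real parts. The current contributes only $-\int\zeta|g|^2j_0\cdot\nabla\zeta$, and Lemma \ref{lem:infty} controls $g$ outside $B_{R+1}$.

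We will also need to \emph{cut off a current}. A smooth divergence-free field on an annulus, with zero flux through the concentric spheres, corresponds to an exact $(d-1)$-form $d\alpha$. Replace $\alpha$ by $\chi\alpha$, with $\chi$ a radial cut-off. The new field is divergence free, is unchanged near one boundary sphere, and vanishes near the other. This operation can be chosen linear in the field.

\section{Perturbations outside a small ball}\label{sec:ext}

In Sections \ref{sec:ext}--\ref{sec:drift} we assume $d\ge2$. Let $C_d$ be a constant such that
\begin{equation}\label{poinc}
\int_B|g|^2\le C_d\Big(r^2\int_B|\nabla g|^2+r\int_\Sigma|g|^2\Big),\qquad g\in H^1(B).
\end{equation}
Fix $r$ with $\overline B\subset D$ and $(2\Lambda+1)C_dr^2\le\frac12$.

An \emph{exterior pair} consists of a positive probability density $f$ and a divergence-free field $j$ on $\overline\Omega$ with the following properties. They are smooth in $D$, they equal $f_0$ and $j_0$ outside a compact subset of $D$, and near $\Sigma$ we have $j=0$ and $f=f_\Sigma$, a constant. Exterior pairs exist, since $j_0$ can be cut off. Let $A$ be $L=L[f,j]$ with the Neumann condition.

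If $\lambda$ is an eigenvalue of $A$, we write $v$ for an eigenfunction and $g\mapsto\int_\Omega gv^*f$ for an eigenfunctional. By elliptic regularity, $v$ and $v^*$ are smooth in a collar of $\Sigma$, up to the boundary, and there
\begin{equation}\label{collar}
\Delta v=2\lambda v,\quad\Delta v^*=2\lambda v^*,\qquad\partial_\nu v=\partial_\nu v^*=0\ \text{ on }\Sigma .
\end{equation}
By unique continuation, neither vanishes on a nonempty open subset of $\Omega$ or of $\Sigma$.

\subsection{Simple eigenvalues}

\begin{lemma}\label{lem:simple}
There are an exterior pair and $\Lambda'\in(\Lambda,\Lambda+1)$ such that the eigenvalues of $A$ in $H'=\{\Re s\ge-\Lambda'\}$ are finite in number, simple, and interior to $H'$.
\end{lemma}

\begin{proof}
Start with any exterior pair. By Lemma \ref{lem:high} we can choose $\Lambda'$ with no eigenvalue on $\partial H'$. Consider the pairs $(f+\dot f,j+\dot\jmath)$, where
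\[
\dot f,\ \dot\jmath\in C_c^\infty(D\cap\Omega),\qquad \int\dot f=0,\qquad \dv\dot\jmath=0,
\]
and the $C^1$ norms are less than a small constant. By Lemma \ref{lem:high} and perturbation theory, all of them have the same finite total multiplicity in $H'$, and no eigenvalue on $\partial H'$. Choose one that maximises the number of distinct eigenvalues in $H'$ and, subject to this, the sum of the orders of the corresponding poles of the resolvent. Rename it $(f,j)$. Under a further small perturbation, no eigenvalue splits and no order changes.

Let $\lambda\ne0$ be an eigenvalue in $H'$, with pole of order $k$ and leading Laurent coefficient $\Pi$. Let $A_t$ correspond to $(f+t\dot f,j+t\dot\jmath)$, and let $\lambda(t)$ be its eigenvalue near $\lambda$. It is differentiable, being a trace divided by a constant multiplicity. On a small circle around $\lambda$,
\[
\oint(s-\lambda)^{k-1}(s-\lambda(t))^k(s-A_t)^{-1}ds=0 .
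\]
Differentiating at $t=0$ gives $\Pi\dot A\Pi=\lambda'(0)\Pi$ if $k=1$, and $\Pi\dot A\Pi=0$ if $k\ge2$.

Write $\Pi g=\sum_iv_i\int gv_i^*f$, with independent eigenfunctions and independent eigenfunctionals. The matrix $\big(\int v_i^*f\,\dot Av_l\big)_{il}$ is then scalar, and it is zero if $k\ge2$. If $\lambda$ is not simple, some fixed entry therefore vanishes for all $\dot f$ and $\dot\jmath$. That is, for some nonzero $v$ and $v^*$,
\[
0=\int v^*f\,\dot Av=\int v^*\,\dot\jmath\cdot\nabla v-\int\dot f\,\big(\tfrac12P+\lambda v^*v\big),\qquad P=\nabla v^*\cdot\nabla v .
\]
All products here are bilinear. It follows that in the collar
\begin{equation}\label{degenerate}
dv^*\wedge dv=0,\qquad \tfrac12P+\lambda v^*v=c
\end{equation}
for a constant $c$. We show that this is impossible.

On $\Sigma$, differentiate $x\cdot\nabla v=0$ along the complex tangent vector $\nabla v^*$, do the same with $v$ and $v^*$ exchanged, and add. This gives $x\cdot\nabla P=-2P$. On the other hand, \eqref{collar} and \eqref{degenerate} give $x\cdot\nabla P=0$ on $\Sigma$. Hence $P=0$ and $v^*v=c/\lambda$ on $\Sigma$.

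We also have $\Delta(v^*v)=4c$ in the collar and $\partial_\nu(v^*v)=0$ on $\Sigma$. By uniqueness for the Cauchy problem, $v^*v$ is radial. It is not identically zero, so $c\ne0$, and its radial derivative is nonzero just outside $\Sigma$. By \eqref{degenerate}, the wedge products of $d(v^*v)$ with $dv$ and with $dv^*$ vanish. Thus $v$ and $v^*$ are radial near $\Sigma$. By \eqref{collar}, the second radial derivative of $\frac12P+\lambda v^*v$ on $\Sigma$ is then $8\lambda^2v^*v=8\lambda c\ne0$. This contradicts \eqref{degenerate}.
\end{proof}

\subsection{Capture and release}
Fix the pair given by Lemma \ref{lem:simple}, and write $\langle\pi,g\rangle=\int_\Sigma\pi g$. Choose smooth probability densities $\pin$ and $\pout$ on $\Sigma$, supported in small caps around the north and south poles respectively, such that
\[
\langle\pin,v^*\rangle\ne0,\qquad\langle\pout,v\rangle\ne0
\]
for every eigenvalue in $H'$. It suffices to concentrate them near points at which none of these finitely many functions vanishes.

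Take $\psi\in C_c^\infty(D)$ with $\psi=0$ and $\frac12f_\Sigma\partial_\nu\psi=\pin$ on $\Sigma$, and set
\[
G(s)=\big\langle\pout,\ \psi-(s-A)^{-1}(s-L)\psi\big\rangle .
\]
With the normalisation $\int vv^*f=1$, Green's formula shows that the residue of $G$ at an eigenvalue in $H'$ is $\langle\pout,v\rangle\langle\pin,v^*\rangle\neq0$. At $0$ the residue is $1$. We can therefore fix $\sigma\in(0,\Lambda/3)$ so small that
\begin{equation}\label{sign}
G(-\sigma)<0,
\end{equation}
and so that $Z$ and all nonzero eigenvalues of $A$ lie in $\{\Re s<-2\sigma\}$.

The radial field $(\pout-\pin)(rx/|x|)\,r^{d-1}x/|x|^d$ is divergence free and has zero flux. Cut it off to obtain a field $j_1$ on $\overline\Omega$ that agrees with it near $\Sigma$ and has compact support in $D$. Take $f_1\in C_c^\infty(D\cap\Omega)$ with $\int f_1=1$. For small $\eps>0$ put
\[
f^\eps=f-\frac\eps\sigma f_1,\qquad j^\eps=j+\eps j_1,\qquad L^\eps=L[f^\eps,j^\eps].
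\]
Thus a flux $\eps$ passes through $B$, and a mass $\eps/\sigma$ is reserved for $B$.

Let $A^\eps$ be $L^\eps$ with the boundary condition $\frac12f_\Sigma\partial_\nu g+\eps\pin g=0$. Define
\begin{equation}\label{Gamma}
V_s=1-s(s-A^\eps)^{-1}1,\qquad\Gamma(s)=\langle\pout,V_s\rangle .
\end{equation}
Then $L^\eps V_s=sV_s$ and $\frac12f_\Sigma\partial_\nu V_s=\eps\pin(1-V_s)$. In probabilistic terms, $\Gamma$ is the Laplace transform of the time from a release with law $\pout$ to the next capture. Let $p$ be the monic polynomial whose zeros are the eigenvalues of $A^\eps$ in $H'$, with multiplicity, and put
\[
q=p\,\Gamma,\qquad \Xi_0=(s+\sigma)p-\sigma q .
\]
These functions are holomorphic near $H'$ and real on the real axis.

\begin{proposition}\label{prop:plant}
For small $\eps>0$ the following hold.
\begin{enumerate}
\item The zeros of $p$ are simple, and $q$ vanishes at none of them. Moreover $\Gamma(0)=1$, and $\Gamma$ is bounded near infinity in $H'$.
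\item One zero $\lambda_0$ of $p$ lies in $(-\sigma,\sigma)\setminus\{0\}$. The others have real part less than $-2\sigma$.
\item For some $\eta'\in(\sigma,2\sigma)$, the only zero of $\Xi_0$ in $\{\Re s\ge-\eta'\}$ is a simple zero at $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The operator $e^{\eps\psi}A^\eps e^{-\eps\psi}$ has the Neumann condition. It differs from $A$ by a first-order operator with compactly supported coefficients of size $O(\eps)$. So the resolvents converge in norm. With Lemma \ref{lem:high}, this shows that the eigenvalues of $A^\eps$ in $H'$ are simple and tend to those of $A$. Since
\[
V_s/\eps=\psi-(s-A^\eps)^{-1}(s-L^\eps)\psi,
\]
we have $\Gamma/\eps\to G$ locally uniformly away from the eigenvalues of $A$. Integrating around each of them shows that every zero of $p$ is a pole of $\Gamma$. By \eqref{Gamma}, $0$ is not a pole. Hence $p(0)\ne0$ and $\Gamma(0)=1$. Lemma \ref{lem:high} gives $|\Gamma|\le C\eps$ for $|s|\ge s_0$. This proves (1) and (2).

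The function $\Xi_0=p\,(s+\sigma-\sigma\Gamma)$ has no zeros in $H'$ outside a fixed bounded set. As $\eps\to0$, we have $q\to0$ locally uniformly, by the maximum principle. By Rouch\'e's theorem, $\Xi_0$ has exactly two zeros in $\{\Re s\ge-2\sigma\}$. One is $0$. The other, $s_\eps$, is real and tends to $-\sigma$. By \eqref{sign},
\[
s_\eps+\sigma=\sigma\Gamma(s_\eps)=\sigma\eps\big(G(-\sigma)+o(1)\big)<0 .
\]
Any $\eta'\in(\sigma,-s_\eps)$ satisfies (3).
\end{proof}

From now on we fix such $\eps$ and $\eta'$, and a number $\eta\in(\sigma,\eta')$.

\section{Assignment of the resonances}\label{sec:chain}

\subsection{Holding times}
Suppose that a captured particle waits for a random time, after which it is either released or made to start waiting again. Let $k_1(t)$ and $k_2(t)$ be the time densities of these two outcomes. Write $\hat k(s)=\int_0^\infty e^{-st}k(t)\,dt$, continued meromorphically. We will see that the resonances are governed by the zeros of
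\begin{equation}\label{Xi}
\Xi=(s+\eta)\big(p\,(1-\hat k_2)-q\,\hat k_1\big).
\end{equation}
The choice $k_1=\sigma e^{-\eta t}$, $k_2=(\eta-\sigma)e^{-\eta t}$ gives $\Xi=\Xi_0$. Every nonzero zero of $\Xi_0$ in $H'$ lies to the left of $-\eta'$. So the modes to be removed decay faster than $k_1$ and $k_2$, and this allows us to remove them while keeping $k_1,k_2>0$.

\begin{proposition}\label{prop:delay}
There are continuous functions $a_1,a_2$ on $[0,\infty)$, bounded below by a positive constant, with
\[
|a_1(t)-\sigma|+|a_2(t)-(\eta-\sigma)|\le Ce^{-(\Lambda'-\eta)t},
\]
such that the following holds for $k_i=e^{-\eta t}a_i$. The zeros of $\Xi$ in $H'$ are the points of $Z\cup\{0\}$, they are simple, and
\begin{equation}\label{mean}
-\sigma(\hat k_1+\hat k_2)'(0)=\hat k_1(0).
\end{equation}
\end{proposition}

\begin{proof}
We use two elementary facts about $h\in C_c^\infty(0,\infty)$. Finitely many values and derivatives of $\hat h$ can be prescribed, with $h$ real if the data are symmetric under conjugation. Also, $\hat h$ decays faster than every power of $|s|$ in any right half-plane.

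\emph{Step 1: a multiplier close to $1$.} Let $Y$ be the finite list of nonzero zeros of $\Xi_0$ in $H'$, with multiplicity. Fix a real $\chi\in C_c^\infty(0,1)$ with integral $1$. For $T>0$ put
\[
\Theta(s)=\Big(\sum_{\xi\in Y}-\sum_{\xi\in Z}\Big)\frac{e^{(\xi-s)T}\hat\chi(s-\xi)}{s-\xi},\qquad \ell_T(s)=\int_s^{s+\infty}\Theta .
\]
The residues of $\Theta$ are integers, so $e^{\ell_T}$ extends to a meromorphic function with logarithmic derivative $-\Theta$. Each entry of $Y$ contributes a pole and each point of $Z$ a zero, and there are no others.

All these points lie to the left of $-\eta'$. Hence, on $\Re s\ge-\eta'$,
\[
|\ell_T(s)|\le o(1)\,(1+|s|)^{-2}\qquad(T\to\infty).
\]
In a fixed three-dimensional space of real test functions, choose $h_T$ with $\hat h_T=\ell_T$ at $0$, $\lambda_0$ and $-\eta$. Then $h_T\to0$. The function $F=\exp(\ell_T-\hat h_T)$ has these properties:
\begin{itemize}
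\item $\Xi_0F$ is holomorphic near $H'$, and its zeros in $H'$ are simple and form $Z\cup\{0\}$;
\item $F=1$ at $0$, $\lambda_0$ and $-\eta$;
\item $F-1=O(|s|^{-2})$ at infinity in $H'$, for each $T$;
\item $F-1\to0$ in $L^1$ of the line $\Re s=-\eta'$, as $T\to\infty$.
\end{itemize}

\emph{Step 2: the B\'ezout equation.} We look for $k_1=\sigma e^{-\eta t}+y_1$ and $k_2=(\eta-\sigma)e^{-\eta t}+y_2$ with $\Xi=\Xi_0F$. This means
\begin{equation}\label{bezout}
q\hat y_1+p\hat y_2=S,\qquad S=\frac{\Xi_0-\Xi_0F}{s+\eta}.
\end{equation}
The function $S$ is holomorphic near $H'$. It vanishes at $\lambda_0$, and to second order at $0$.

For each zero $\lambda\ne\lambda_0$ of $p$, choose $h_\lambda\in C_c^\infty(0,\infty)$ such that $\hat h_\lambda$ equals $1$ at $\lambda$ and vanishes at $0$ and at the other zeros of $p$. Do this with $h_{\bar\lambda}=\overline{h_\lambda}$. For $T'>0$ put
\[
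\hat y_1(s)=\sum_{\lambda\ne\lambda_0}S(\lambda)e^{(\lambda-s)T'}\hat h_\lambda(s)/q(\lambda),\qquad \hat y_2=S/p-\Gamma\hat y_1 .
\]
The poles of $\hat y_2$ cancel. Both functions are holomorphic near $H'$ and are $O(|s|^{-2})$ at infinity. By Laplace inversion, they are transforms of real continuous functions on $[0,\infty)$ satisfying
\begin{equation}\label{inversion}
|y_i(t)|\le\frac{e^{\alpha t}}{2\pi}\int_{\Re s=\alpha}|\hat y_i(s)|\,|ds|\qquad(\alpha\ge-\Lambda').
\end{equation}

\emph{Step 3: positivity.} On the line $\Re s=-\eta'$, the functions $\Gamma$ and $\Xi_0/((s+\eta)p)$ are bounded. Taking $T$ large makes $S/p$ as small as we wish in $L^1$ of this line. With $T$ fixed, taking $T'$ large does the same for $\hat y_1$, since $\Re\lambda<-\eta'$ for every $\lambda\ne\lambda_0$.

By \eqref{inversion} with $\alpha=-\eta'$, we can thus arrange that $|y_i(t)|\le\frac12\min(\sigma,\eta-\sigma)e^{-\eta t}$. This gives the lower bound for $a_i=e^{\eta t}k_i$. Taking $\alpha=-\Lambda'$ gives the decay estimate.

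Finally, $\hat y_1(0)=0$, $\Gamma(0)=1$ and \eqref{bezout} give $\hat y_2(0)=0$ and $(\hat y_1+\hat y_2)'(0)=0$. So both sides of \eqref{mean} equal $\sigma/\eta$.
\end{proof}

\subsection{A finite Markov chain}
Let $a_1,a_2$ be continuous and equal to $\sigma$ and $\eta-\sigma$ for large $t$. For $N>0$ put $M=N+\eta$ and define the rational functions
\begin{equation}\label{K}
K_1(s)=\frac M{s+M}\sum_{l\ge0}\frac{a_1(l/N)N^l}{(s+M)^{l+1}},\qquad K_2(s)=\sum_{l\ge0}\frac{a_2(l/N)N^l}{(s+M)^{l+1}},
\end{equation}
where the series converge for $\Re s>-\eta$. Let $\Xi_K$ be \eqref{Xi} with $K_i$ in place of $\hat k_i$.

We also let the target vary. Regard $Z$ as a point of the real vector space of tuples $Z'=(z')_{z\in Z}$ that respect conjugation. Let $\cZ$ denote a small closed ball centred at $Z$ in this space.

\begin{lemma}\label{lem:discrete}
There are $N>\Lambda$, a ball $\cZ$, and positive functions $a_1,a_2$ as above, depending continuously on $Z'\in\cZ$ and constant beyond a common time, with the following properties. The zeros of $\Xi_K$ in $H$ are simple and form $Z'\cup\{0\}$, and $K_1,K_2$ satisfy \eqref{mean}.
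\end{lemma}

\begin{proof}
Divide all functions of the form \eqref{Xi} by $(s+\Lambda+1)^{1+\deg p}$. The function from Proposition \ref{prop:delay} then tends to $1$ at infinity in $H$ and has no zero on $\partial H$. By Rouch\'e's theorem, every holomorphic function uniformly close to it on $H$ has exactly $|Z|+1$ zeros there.

Make the $a_i$ equal to their limits beyond a large time $t_*$, using a continuous cut-off. Since $\Lambda'>\Lambda$, this changes $\hat k_i$ uniformly little on $H$. The series in \eqref{K} are the transforms of $e^{-\eta t}a_i^N(t)$, where
\[
a_i^N(t)=\mathbb E\,a_i(\xi/N),\qquad \xi\ \text{Poisson with mean }Nt .
\]
We have $a_i^N\to a_i$ pointwise. For $N\ge K$, the exponential Markov inequality gives
\[
|a_i^N(t)-a_i(\infty)|\le C\,\mathbb P(\xi\le Nt_*)\le Ce^{Kt_*-Kt/2}.
\]
With $K=2\Lambda$, dominated convergence shows that the differences of the transforms tend to $0$ uniformly on $H$. The factor $M/(s+M)$ is bounded on $H$ and tends to $1$ locally uniformly, while $\hat k_1\to0$ at infinity. So, taking $t_*$ and then $N$ large, we can make the normalised $\Xi_K$ uniformly as close as we wish to the normalised $\Xi$.

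Vanishing on $Z'\cup\{0\}$, together with \eqref{mean}, amounts to $|Z|+2$ real affine conditions on $(a_1,a_2)$. Consider them first for $Z'=Z$ and the exact transforms. Their linear part is surjective on $C_c^\infty(0,\infty)^2$, since $p$ and $q$ have no common zero and $-\eta\notin Z$. Before choosing $t_*$ and $N$, fix a subspace $\mathcal V$ on which it is bijective.

For $t_*$ large, then $N$ large, then $\cZ$ small, the conditions for $K_1,K_2$ and $Z'$ are a small perturbation of this invertible system on $\mathcal V$. They are solved by a small correction in $\mathcal V$ that depends continuously on $Z'$. The correction preserves positivity and the number of zeros.
\end{proof}

Put
\[
\alpha_{il}=a_i(l/N)N^l/M^{l+1},\qquad t_l=\sum_{l'\ge l}(\alpha_{1l'}+\alpha_{2l'}).
\]
Since $\Xi_K(0)=0$, we have $t_0=K_1(0)+K_2(0)=1$. Fix $\ell\ge1$ such that the $a_i$ are constant on $[\ell/N,\infty)$. Our chain has the states $I=\{0,\dots,\ell,\dagger\}$. From a state $l\le\ell$ it jumps
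\begin{itemize}
\item to $\dagger$ at rate $M\alpha_{1l}/t_l$;
\item to $0$ at rate $\varrho_l=M\alpha_{2l}/t_l$ (a fictitious jump if $l=0$);
\item to $l+1$ at rate $Mt_{l+1}/t_l$, if $l<\ell$.
\end{itemize}
From $\dagger$ the particle is released at rate $M$, with law $\pout$. Put $\varrho_\dagger=0$.

Let $Q$ be the generator matrix in which jumps to $0$ and release are treated as killing. It is triangular. Its diagonal entry at $\ell$ is $-\eta$, because the tails of the $\alpha_{il}$ are geometric with ratio $N/M$. Its other diagonal entries are $-M$. Summing along the path $0,1,\dots,\ell$ gives
\[
K_1=M\big((s-Q)^{-1}e_\dagger\big)_0,\qquad K_2=\big((s-Q)^{-1}\varrho\big)_0 ,
\]
where the $e_i$ are the coordinate vectors.

The time from entry at $0$ to release has Laplace transform $K_1/(1-K_2)$. By \eqref{mean}, its mean is $1/\sigma$. Let $m_i>0$ be $\eps$ times the expected time spent at $i$ during this passage. Then
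\begin{equation}\label{mass}
\sum_im_i=\eps/\sigma .
\end{equation}
Give each edge $e$ leaving a state $i$ the flux $\Phi_e$, equal to $m_i$ times its rate, and give the entry edge $\Sigma\to0$ the flux $\eps$. These are $\eps$ times the expected numbers of crossings. So they balance at every state, and the release edge has flux $\eps$.

The combined generator $\cA=\cA_{Z'}$ acts on $\fX=\fB(\overline\Omega)\oplus\bC^I$ by
\[
\cA g=L^\eps g\ \text{ in }\Omega,\qquad(\cA g)_i=(Qg)_i+\varrho_ig_0+M\mathbf 1_{i=\dagger}\langle\pout,g\rangle,
\]
with the boundary condition $\frac12f_\Sigma\partial_\nu g=\eps\pin(g_0-g)$.

\begin{proposition}\label{prop:hybrid}
The operator $\cA$ has compact resolvent. Its eigenvalues in $H$ are simple and form $Z'\cup\{0\}$.
\end{proposition}

\begin{proof}
Write $g=\tilde g+g_0$ on $\Omega$, so that $\tilde g$ is in the domain of $A^\eps$. This change of variables is the identity plus a nilpotent operator of rank one. It makes $\cA$ a bounded finite-rank perturbation of $A^\eps\oplus Q$.

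Eliminate $\tilde g=-sg_0(s-A^\eps)^{-1}1$. By \eqref{Gamma}, the remaining Schur complement is $s-Q-(\varrho+M\Gamma e_\dagger)e_0^{\mathsf T}$. The perturbation determinant is therefore $1-K_2-\Gamma K_1$. In $H$, the eigenvalues of $A^\eps\oplus Q$ are the zeros of $(s+\eta)p$. By the Weinstein--Aronszajn formula, the multiplicity of $s\in H$ for $\cA$ is the order of vanishing of $\Xi_K$ at $s$.
\end{proof}

\section{Realisation by a local drift}\label{sec:drift}

\subsection{The density and the current}
The graph of the chain is planar, which allows us to include $d=2$. In a plane through the poles of $\Sigma$, put points $z_0$ and $z_\dagger$ on the vertical diameter, above and below the centre. Put $z_1,\dots,z_\ell$ in this order on a horizontal radius. Join the north pole to $z_0$ and $z_\dagger$ to the south pole. Draw the other edges as segments, omitting the loop at $0$ and slightly bending one of the two edges between $z_0$ and $z_1$. No two edges cross.

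Thicken the edges into disjoint tubes, that is, smooth embeddings of the product of $(0,1)$ and a $(d-1)$-ball into $B\setminus\{z_i\}$. Arrange that near an end $z_i$ the longitudinal lines are rays from $z_i$, filling a thin cone. Near an end on $\Sigma$, let them be radial segments of $B$ that cover the corresponding cap.

In each tube, a smooth compactly supported probability density on the cross-section defines a smooth divergence-free field $J_e$ of unit flux along the lines. For the two outer edges, choose the densities so that the flux distributions on $\Sigma$ are $\pin$ and $\pout$.

Set $J=\sum_e\Phi_eJ_e$ in $B$ and $J=j^\eps$ on $\overline\Omega$. On both sides of $\Sigma$ this is the same radial field, so $J$ is smooth and divergence free away from the $z_i$. Its flux around each $z_i$ is zero. For small $\delta>0$, cut it off inside the balls $N_i=\{|x-z_i|<\delta\}$. The resulting field, still called $J$, is smooth in $D$ and divergence free everywhere.

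Let $U=B\setminus\bigcup_i\overline{N_i}$. We make the density large on the $N_i$ and very small on $U$. Let $\theta=\theta(\delta)\in(0,\delta]$, to be fixed in Lemma \ref{lem:test}. Set $\rho=f^\eps$ on $\overline\Omega$ and
\[
\rho=\theta+(f_\Sigma-\theta)\chi_\Sigma+\vartheta\sum_i\frac{m_i}{|N_i|}\chi_i\qquad\text{in }B .
\]
Here $\chi_i$ and $\chi_\Sigma$ are smooth cut-offs with values in $[0,1]$ and disjoint supports, equal to $1$ on $N_i$ and near $\Sigma$ respectively. The constant $\vartheta$ is determined by $\int_B\rho=\eps/\sigma$. We take the supports to meet $U$ in such thin layers that
\begin{equation}\label{thin}
\|\rho-\theta\|_{L^d(U)}\le\theta^2\qquad\text{for all }Z'\in\cZ .
\end{equation}
By \eqref{mass}, $\vartheta=1+O(\theta)$. Thus $\rho\ge\theta$ on $B$, $\int_U\rho=O(\theta)$, and $\rho$ is constant on $N_i$ with mass $m_i+O(\theta)$.

The pair $(\rho,J)$ is admissible. Write $L_{\delta,Z'}=L[\rho,J]$. For fixed $\delta$, its drift depends continuously on $Z'$ in the uniform norm. Constants below are uniform in $Z'$, and also in $\delta$ unless they are written $C_\delta$.

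\subsection{Convergence of the equations}
For a function $g$ on $\bR^d$, let $g_i$ be its average on $N_i$. For such functions, and for elements of $\fX$, put
\[
\|g\|_*^2=\int_{\Omega\cap B_{R+1}}|g|^2+\sum_i|g_i|^2 .
\]
The scaled Poincar\'e and trace inequalities give
\begin{equation}\label{node}
\delta^{-d}\int_{N_i}|g-g_i|^2+\delta^{1-d}\int_{\partial N_i}|g-g_i|^2\le C\delta^2E(g).
\end{equation}

\begin{lemma}\label{lem:apriori}
For small $\delta$, if $s\in H$ and $(s-L_{\delta,Z'})g=h$, then
\[
E(g)+\int_{B_{R+1}}\rho|g|^2\le C\big(\|g\|_*^2+[h]^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{poinc} and the trace inequality in $\Omega$,
\[
\theta\int_B|g|^2\le C_dr^2E(g)+C\theta\big(E(g)+\|g\|_*^2\big).
\]
By \eqref{thin} and the Sobolev inequality,
\[
\int_U(\rho-\theta)|g|^2\le C\theta^2\|g\|^2_{H^1(B)}\le C\theta\Big(E(g)+\int_B\rho|g|^2\Big).
\]
With \eqref{node}, these give
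\[
\int_{B_{R+1}}\rho|g|^2\le\big(C_dr^2+o(1)\big)E(g)+C\|g\|_*^2 .
\]
Insert this in \eqref{energy} and use $(2\Lambda+1)C_dr^2\le\frac12$.
\end{proof}

A \emph{test vector} consists of $\psi\in C_c^\infty(\bR^d)$ and numbers $(\psi_i)_{i\in I}$. Put $|\psi|_1=\|\psi\|_{C^1}+\max|\psi_i|$ and
\[
\mathfrak a(g,\psi)=\eps\int_\Sigma\pin\psi\,(g_0-g)+\sum_im_i\psi_i(\cA g)_i .
\]
This expression involves only the numbers $g_i$ and the trace of $g$ on $\Sigma$. The weak form of $(s-\cA)g=h$ is
\begin{multline}\label{weak}
\int_\Omega f^\eps(sg-h)\psi+\sum_im_i(sg_i-h_i)\psi_i\\
=\int_\Omega\nabla g\cdot\big(\psi j^\eps-\tfrac12f^\eps\nabla\psi\big)+\mathfrak a(g,\psi).
\end{multline}
The next lemma shows that the tubes act as the one-way edges of the chain.

\begin{lemma}\label{lem:test}
One can choose $\theta(\delta)$ so that the following holds. For every test vector there is a Lipschitz function $\Psi$, equal to $\psi$ on $\overline\Omega$ and to $\psi_i$ on $N_i$, with $|\Psi|\le C|\psi|_1$ and
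\[
\Big|\int_B\nabla g\cdot\big(\Psi J-\tfrac12\rho\nabla\Psi\big)-\mathfrak a(g,\psi)\Big|\le C\delta\,|\psi|_1E(g)^{1/2}
\]
for all $g\in H^1(B_{R+1})$.
\end{lemma}

\begin{proof}
Assume $|\psi|_1=1$. The supports of the $J_e$ meet $\overline U$ in disjoint compact sets. So there is a function $\psi^\uparrow$ on $\overline U$, bounded by $C$ and with Lipschitz constant $C_\delta$, that is constant on each flow line and equal there to the value of the test vector at the start of the line.

Let $t$ be the distance to $\partial U$. On $\partial U$, let $\omega$ be the required boundary value of $\Psi$ minus $\psi^\uparrow$. Extend $\omega$ constantly along normals, and multiply it by a cut-off in $t$ supported in a collar where the flow lines are normal segments. The collar depends only on $\delta$. Since $\omega$ vanishes on the segments where $J$ enters $U$,
\begin{equation}\label{outflow}
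\omega J=-\omega|J|\nabla t .
\end{equation}
On $U$ define
\[
\Psi=\psi^\uparrow+\omega\beta,\qquad\beta=\exp\big(-2t(|J|+\sqrt\theta)/\theta\big).
\]
This has the required boundary values and bound, and $|\nabla\Psi|\le C_\delta/\theta$. By \eqref{outflow},
\[
\Psi J-\tfrac\theta2\nabla\Psi=\psi^\uparrow J+\mathcal R,
\]
where
\[
\mathcal R=\omega\beta\big(\sqrt\theta\,\nabla t+t\nabla|J|\big)-\tfrac\theta2\big(\nabla\psi^\uparrow+\beta\nabla\omega\big).
\]
Since $\beta\le e^{-2t/\sqrt\theta}$, we have $\int_U|\mathcal R|^2\le C_\delta\theta^{3/2}$. By \eqref{thin}, $\|(\rho-\theta)\nabla\Psi\|_{L^2(U)}\le C_\delta\theta$. Also $\|\nabla g\|_{L^2(U)}\le\theta^{-1/2}E(g)^{1/2}$. Hence the integral over $U$ differs from $\int_U\psi^\uparrow J\cdot\nabla g$ by at most $C_\delta\theta^{1/4}E(g)^{1/2}$. We choose $\theta$ so that $C_\delta\theta^{1/4}\le\delta$.

Now integrate along the flow lines. Each edge contributes the integral of
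\[
\psi^\uparrow\cdot\big(g(\text{end})-g(\text{start})\big)
\]
with respect to its flux. On $\partial N_i$ the flux density is at most $C\delta^{1-d}$. By \eqref{node}, replacing the traces there by $g_i$ costs at most $C\delta E(g)^{1/2}$. After this replacement, the sum over the edges is exactly $\mathfrak a(g,\psi)$.

Finally, the integral over $N_i$ equals $\psi_i\int_{\partial N_i}(g-g_i)J\cdot n$, with $n$ the outer normal. By \eqref{node}, it too is at most $C\delta E(g)^{1/2}$ in modulus.
\end{proof}

Let $\delta_n\to0$ and $Z_n'\to Z'$ in $\cZ$. Put $L_n=L_{\delta_n,Z_n'}$ and $\cA=\cA_{Z'}$. Write $g_n\to g$ if the restrictions converge in $L^2_{\rm loc}(\overline\Omega)$ and the averages $(g_n)_i$ converge to $g_i$.

\begin{lemma}\label{lem:compact}
Suppose that $s_n\in H$, that $(s_n-L_n)g_n=h_n$, and that $\|g_n\|_*+[h_n]$ is bounded. Then $g_n\to g$ along a subsequence. If $|s_n|\to\infty$, then $g=0$. If $s_n\to s$ and $h_n\to h\in\fX$, then $g$ is in the domain of $\cA$ and $(s-\cA)g=h$.
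\end{lemma}

\begin{proof}
Lemmas \ref{lem:apriori} and \ref{lem:infty}, with the interior Caccioppoli inequality, bound $g_n$ in $H^1_{\rm loc}(\overline\Omega)$. So a subsequence converges, also weakly in $H^1_{\rm loc}(\overline\Omega)$ and strongly in $L^2(\Sigma)$. The limit is $o(w)$ by Lemma \ref{lem:infty}.

Test the equation with $\rho\Psi$:
\[
\int\rho\,(s_ng_n-h_n)\Psi=\int\nabla g_n\cdot\big(\Psi J-\tfrac12\rho\nabla\Psi\big).
\]
By Lemma \ref{lem:test}, the right side tends to the right side of \eqref{weak}. The integrals of $\rho g_n\Psi$ and $\rho h_n\Psi$ over $U$ are $O(\theta^{1/2})$, by the Cauchy--Schwarz inequality.

If $|s_n|\to\infty$, division by $s_n$ gives $\int_\Omega f^\eps g\psi+\sum m_ig_i\psi_i=0$ for every test vector, so $g=0$. In the other case we obtain \eqref{weak}. Regularity for the Robin problem then puts $g$ in the domain of $\cA$.
\end{proof}

\subsection{Convergence of the resonances}
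Choose disjoint closed discs of equal radius, interior to $H$ and centred at the points of $Z\cup\{0\}$. Shrink $\cZ$ so that each $z'$ lies in the interior of the disc centred at $z$.

\begin{proposition}\label{prop:conv}
For small $\delta$ and all $Z'\in\cZ$, the operator $L_{\delta,Z'}$ has one simple eigenvalue in each disc and no other eigenvalue in $H$. As $\delta\to0$, these eigenvalues tend to the points of $Z'\cup\{0\}$, uniformly in $Z'$.
\end{proposition}

\begin{proof}
Since $\cZ$ is compact, it suffices to prove three claims for every sequence $L_n$ as above. We pass to subsequences freely.

\emph{(i) Eigenvalues $s_n\in H$ are bounded and accumulate only at eigenvalues of $\cA$.} By Lemmas \ref{lem:apriori} and \ref{lem:infty}, the eigenfunctions can be normalised by $\|g_n\|_*=1$. The claim follows from Lemma \ref{lem:compact}.

\emph{(ii) Each eigenvalue $\lambda$ of $\cA$ interior to $H$ is a limit of eigenvalues of $L_n$.} Suppose not. Then some closed disc in $H$, centred at $\lambda$, contains no other eigenvalue of $\cA$ and no eigenvalue of any $L_n$. Take $h\in\fX$ outside the range of $\lambda-\cA$. Extend it to $h_n\in\fB$, equal to $h_i$ on $N_i$ and uniformly bounded on $B$.

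The quantities $\|(s-L_n)^{-1}h_n\|_*$ are uniformly bounded on the boundary circle. Otherwise, normalisation and Lemma \ref{lem:compact} would give an eigenvalue of $\cA$ on that circle. By the maximum principle they are bounded at $s=\lambda$. Lemma \ref{lem:compact} then solves $(\lambda-\cA)g=h$, a contradiction.

\emph{(iii) The eigenvalues tending to $\lambda$ have total multiplicity at most one.} Suppose not. Then $L_n$ has a two-dimensional invariant subspace, with a basis $g_n,g_n'$ such that
\[
L_ng_n=s_ng_n,\qquad(s_n'-L_n)g_n'=\tau_ng_n,\qquad s_n,s_n'\to\lambda .
\]
Normalise so that $\|g_n\|_*=1$, $g_n'$ is orthogonal to $g_n$ for $\|\cdot\|_*$, and $\|g_n'\|_*+|\tau_n|=1$. Lemmas \ref{lem:apriori} and \ref{lem:infty}, with local boundedness on $B_R\setminus B_{R-1}$, show that $[g_n]$ is bounded.

In the limit we obtain an eigenvector $g$ and a vector $g'$ orthogonal to it, with $(\lambda-\cA)g'=\tau g$ and $\|g'\|_*+|\tau|=1$. This contradicts the simplicity of $\lambda$ in Proposition \ref{prop:hybrid}.
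\end{proof}

\begin{proof}[Proof of Result \ref{R1}]
The eigenvalue in the disc centred at $0$ is $0$. Let $Z_\delta(Z')$ be the tuple of the other eigenvalues in Proposition \ref{prop:conv}. It respects conjugation, since the operator is real. It is continuous in $Z'$, by perturbation theory. For small $\delta$, the map
\[
Z'\longmapsto Z+Z'-Z_\delta(Z')
\]
sends $\cZ$ into itself. By Brouwer's theorem there is $Z'$ with $Z_\delta(Z')=Z$. (If $Z$ is empty, this step is not needed.) The corresponding operator satisfies conclusion (2). It comes from an admissible pair, so it also satisfies conclusion (1).
\end{proof}

\section{Optimisation of response and obstructions}\label{sec:opt}

\begin{proof}[Proof of Result \ref{R2}]
(1) Apply Result \ref{R1} with $Z=\emptyset$. Since the semigroup is compact,
\[
\Big\|\cP_t^ug-\int gf_u\Big\|\le Ce^{-\Lambda t}\|g\|.
\]
Take the supremum over continuous $g$ with $|g|\le1$.

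(2) Given a local perturbation $u_0$, apply Result \ref{R1} to the drift $b+u_0$ and a ball $D'\subset D$. The total perturbation $u$ has the required resonances, and $f_u=f_{u_0}$ outside $D'$. Hence
\[
\Big|\int\phi f_u-\int\phi f_{u_0}\Big|\le2\|\phi\|_\infty\int_{D'}f_{u_0},
\]
which tends to $0$ as $D'$ shrinks.

(3) Apply Result \ref{R1} in a ball $D'\subset D$. The drifts and stationary densities agree outside $D'$. So the two path laws agree on the set of paths that avoid $\overline{D'}$ during $[0,T]$. Since $d\ge2$, points are polar for the unperturbed process, by localisation and Girsanov's theorem. The probability of this set therefore tends to $1$ as $D'$ shrinks to a point.
\end{proof}

\begin{proof}[Proof of Result \ref{R3}]
(1) If $b+u=\nabla V$, the process is reversible and $f_u$ is proportional to $e^{2V}$. This always holds when $d=1$. On a fixed ball disjoint from $D$, the density $f_u$ is then a constant multiple of $f_0$. Take a nonzero real smooth $g$ supported in that ball, with $\int gf_0=0$. The spectral theorem and Jensen's inequality give
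\[
\int g\,\cP_t^ug\,f_u\ge e^{-Kt}\int g^2f_u,\qquad K=\frac{\int|\nabla g|^2f_0}{2\int g^2f_0}.
\]
The left side is $O(e^{-\gamma't})$ for every $\gamma'<\gamma(u)$. Hence $\gamma(u)\le K$, and $K$ does not depend on $u$.

(2) Fix any $\Lambda$. The pairs $(f_0,j_0+f_0u_n)$ are admissible, so \eqref{energy} holds uniformly in $n$. Put $\|g\|_*=\|g\|_{L^2(B_{R+1})}$, and consider solutions of $(s_n-L_{u_n})g_n=h_n$ with $s_n\in H$ and $\|g_n\|_*+[h_n]$ bounded. They are bounded in $H^1_{\rm loc}(\bR^d)$ and are uniformly $o(w)$.

We can pass to the limit against test functions vanishing near the point to which the supports shrink. Such functions are dense in $H^1$, since $d\ge2$. So Lemma \ref{lem:compact} holds with $\cA=L_0$, $\fX=\fB$, and convergence in $L^2_{\rm loc}(\bR^d)$. Claims (i) and (ii) in the proof of Proposition \ref{prop:conv} follow as before, now with $h_n=h$. Since $\Lambda$ is arbitrary, they give the assertion.
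\end{proof}

\appendix
\section{Recap of elliptic and spectral theory}

\emph{Elliptic equations.} We use the maximum principles, local boundedness of subsolutions, and interior and boundary regularity for operators $\frac12\Delta+\beta\cdot\nabla$ with locally Lipschitz $\beta$ \cite{GT}. Kato's inequality states that $L|g|\ge\Re(\bar g\,Lg)/|g|$ in the weak sense, with the right side taken as $0$ where $g=0$.

\emph{Adjoint equations.} Measure solutions of the adjoint equations have densities in $W^{2,p}_{\rm loc}$. Under \eqref{lyap}, the stationary Fokker--Planck equation has a unique probability solution. It is positive and $C^1$, and it is the stationary density of the diffusion \cite[Chapters 1--5]{BKRS}.

\emph{Unique continuation.} Let $g\in H^2_{\rm loc}$ satisfy $|\Delta g|\le C(|g|+|\nabla g|)$ locally on a connected open set. If $g$ vanishes on a nonempty open subset, then $g=0$ \cite[Section 17.2]{Ho}. Extension by zero gives the same conclusion if $g$ is $H^2$ up to an open part of a smooth boundary and has zero Cauchy data there.

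\emph{Perturbation theory.} Under a small relatively bounded perturbation, the resolvent and the spectral projections of isolated eigenvalues vary continuously in norm, and analytically in analytic families \cite[Chapters IV and VII]{K}. By the local $W^{2,p}$ estimates, this applies to first-order perturbations with continuous, compactly supported coefficients.

\emph{The Weinstein--Aronszajn formula.} Let $A$ have compact resolvent and let $F$ be bounded and of finite rank. The algebraic multiplicity of $\lambda$ for $A+F$ is its multiplicity for $A$ plus the order at $\lambda$ of the meromorphic function $\det(1-F(s-A)^{-1})$ \cite[Section IV.6]{K}.

\emph{Compact semigroups.} The generator of a strongly continuous semigroup that is compact for $t>0$ has finitely many eigenvalues in each right half-plane. The spectral mapping theorem holds, and on the complement of finitely many spectral subspaces the growth bound equals the spectral bound \cite[Chapters IV and V]{EN}.

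\begin{thebibliography}{99}
\bibitem{ADF} F. Antown, D. Dragi\v cevi\'c, G. Froyland, Optimal linear responses for Markov chains and stochastically perturbed dynamical systems, \emph{J. Stat. Phys.} 170 (2018).
\bibitem{AFG} F. Antown, G. Froyland, S. Galatolo, Optimal linear response for Markov Hilbert--Schmidt integral operators and stochastic dynamical systems, \emph{J. Nonlinear Sci.} 32 (2022).
\bibitem{BP} I. Ben-Ari, R. Pinsky, Spectral analysis of a family of second-order elliptic operators with nonlocal boundary condition indexed by a probability measure, \emph{J. Funct. Anal.} 251 (2007).
\bibitem{BKRS} V. Bogachev, N. Krylov, M. R\"ockner, S. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}, AMS, 2015.
\bibitem{BM} J.-F. Bony, L. Michel, Real diffusion with complex spectral gap, arXiv:2310.04203.
\bibitem{BH} M. Boyle, D. Handelman, The spectra of nonnegative matrices via symbolic dynamics, \emph{Ann. of Math.} 133 (1991).
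\bibitem{CTDN} M. Chekroun, A. Tantet, H. Dijkstra, J. D. Neelin, Ruelle--Pollicott resonances of stochastic systems in reduced state space. Part I: Theory, \emph{J. Stat. Phys.} 179 (2020).
\bibitem{CFIN} A. Christie, Y. Feng, G. Iyer, A. Novikov, Speeding up Langevin dynamics by mixing, arXiv:2303.18168.
\bibitem{CdV} Y. Colin de Verdi\`ere, Construction de laplaciens dont une partie finie du spectre est donn\'ee, \emph{Ann. Sci. \'Ecole Norm. Sup.} 20 (1987).
\bibitem{CKRZ} P. Constantin, A. Kiselev, L. Ryzhik, A. Zlato\v s, Diffusion and mixing in fluid flow, \emph{Ann. of Math.} 168 (2008).
\bibitem{Cox} D. R. Cox, A use of complex probabilities in the theory of stochastic processes, \emph{Proc. Cambridge Philos. Soc.} 51 (1955).
\bibitem{DFGJN} G. Del Sarto, F. Flandoli, S. Galatolo, S. Jain, A. Ni, Optimal response for stochastic differential equations in $\mathbb T^d$ with perturbations on the drift term, arXiv:2604.27404.
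\bibitem{DGJ} G. Del Sarto, S. Galatolo, S. Jain, Optimal response for stochastic differential equations by local kernel perturbations, arXiv:2502.09300.
\bibitem{EN} K.-J. Engel, R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{FHPS} B. Franke, C.-R. Hwang, H.-M. Pai, S.-J. Sheu, The behavior of the spectral gap under growing drift, \emph{Trans. Amer. Math. Soc.} 362 (2010).
\bibitem{FGP} G. Froyland, D. Giannakis, N. Peters, Data-driven methods for computation of optimal linear response in high-dimensional dynamical systems, arXiv:2606.06728.
\bibitem{GT} D. Gilbarg, N. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.
\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu, Accelerating diffusions, \emph{Ann. Appl. Probab.} 15 (2005).
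\bibitem{JP} S. Jain, M. Phalempin, Annealed Ruelle--Pollicott resonances, arXiv:2608.05649.
\bibitem{K} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{LNP} T. Leli\`evre, F. Nier, G. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, \emph{J. Stat. Phys.} 152 (2013).
\bibitem{MO} A. Manitius, A. Olbrot, Finite spectrum assignment problem for systems with delays, \emph{IEEE Trans. Automat. Control} 24 (1979).
\bibitem{T} L. Tartar, \emph{The General Theory of Homogenization}, Springer, 2009.
\bibitem{U} K. Uhlenbeck, Generic properties of eigenfunctions, \emph{Amer. J. Math.} 98 (1976).
\bibitem{YBL} D. Youla, J. Bongiorno, C. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, \emph{Automatica} 10 (1974).
\end{thebibliography}

\end{document}
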